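# $(1-\epsilon)$-Approximate Maximum Weighted Matching with $\mathrm{poly}(1/\epsilon)\cdot\log\Delta$ Sensitivity in Distributed and Parallel Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Su showed that a $(1-\epsilon)$-approximate maximum weighted matching of a general graph can be computed in $\mathrm{poly}(1/\epsilon,\log n)$ CONGEST rounds. We show that such a matching can also be made stable under changes to the input. We give a randomized $\mathrm{poly}(1/\epsilon,\log n)$-round CONGEST algorithm whose expected weight is at least $1-\epsilon$ times the optimum. Inserting, deleting or reweighting one edge moves its output distribution by at most $\mathrm{poly}(1/\epsilon)\cdot\log\Delta$ edges in earth mover's distance, where $\Delta$ is a known bound on the degrees. The same bound holds for its Lipschitz constant with respect to the weights.

To our knowledge, all earlier sensitivity bounds for $(1-\epsilon)$-approximate matching were at least exponential in $1/\epsilon$ or polynomial in $n$, even for centralized algorithms on unweighted graphs. Our algorithm samples matchings from a Gibbs distribution and adjusts one price per vertex. Its local computation is exponential in $\mathrm{poly}(1/\epsilon)$. For fixed $\epsilon$, it has near-linear work and polylogarithmic span.

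## 1 Introduction

Let $G=(V,E,w)$ be a graph with $n$ vertices, $m$ edges, nonnegative weights, and degrees at most $\Delta\ge2$. The maximum weighted matching (MWM) problem asks for a matching of largest weight $\mathrm{OPT}(G)$. The case $w\equiv1$ is the maximum cardinality matching (MCM) problem. In the CONGEST model, the vertices are processors with unrestricted local computation, and each edge carries $O(\log n)$ bits per synchronous round.

For a long time, CONGEST algorithms for $(1-\epsilon)$-approximate matching in general graphs needed a number of rounds exponential in $1/\epsilon$. Fischer, Mitrović and Uitto [FMU22] removed this dependence for MCM, and Huang and Su [HS23] removed it for MWM. A round bound limits how far the effect of a change can travel. It says little about how much of the output changes: after $t$ rounds, one failed link may have altered $\Delta^{\Theta(t)}$ matched edges.

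The amount of change is measured by *sensitivity* [VY21, YZ21]. For a randomized algorithm and two inputs, consider the minimum of $\mathbb E|M\oplus M'|$ over all couplings of the two outputs $M$ and $M'$. This is their earth mover's distance.

- The *edge sensitivity* is the largest such distance when one edge is inserted, deleted or reweighted.
- The *node sensitivity* is the largest such distance when the edges at one vertex are changed arbitrarily.
- The *Lipschitz constant* [KY23] is the least $C$ such that any two weight vectors $w,w'$ admit a coupling with $\mathbb E\|w\mathbf 1_M-w'\mathbf 1_{M'}\|_1\le C\|w-w'\|_1$. Here $w\mathbf 1_M$ equals $w$ on $M$ and is zero elsewhere.

For these measures the exponential dependence has remained (see Table 1), although the known lower bound is only $\Omega(1/\epsilon)$ [YZ21].

**Table 1.** Stable matching algorithms for general graphs. Bounds are on edge sensitivity unless noted.

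| Citation | Problem | Ratio | Bound |
|---|---|---|---|
| [CHK16] | MCM | $1/2$ | $O(1)$ |
| [VY21] | MCM | $1-\epsilon$ | $n^{1/(1+\Omega(\epsilon^2))}\mathrm{poly}(1/\epsilon)$, averaged over edges |
| [YZ21] | MCM | $1-\epsilon$ | independent of $n$, super-exponential in $1/\epsilon$ |
| [YZ26] | MCM | $1-\epsilon$ | $\Delta^{O(1/\epsilon)}$ |
| [YZ26] | MCM | $1-\epsilon$ | $\sqrt n\,(\epsilon^{-1}\log n)^{O(1/\epsilon)}$ |
| [KY23] | MWM | $1/8-\epsilon$ | Lipschitz constant $O(1/\epsilon)$ |
| **this paper** | MCM | $1-\epsilon$ | node sensitivity $O(\epsilon^{-7}\log\Delta)$ |
| **this paper** | MWM | $1-\epsilon$ | $\mathrm{poly}(1/\epsilon)\log\Delta$, also for the Lipschitz constant |

We obtain a polynomial dependence on $1/\epsilon$ for the rounds and the sensitivity at the same time.

**Theorem 1.1.** *Suppose the vertices know $n$, $\Delta$ and $\epsilon\in(0,1)$. There is a randomized $\mathrm{poly}(1/\epsilon,\log n)$-round CONGEST algorithm that outputs a matching $M$ with $\mathbb E\,w(M)\ge(1-\epsilon)\mathrm{OPT}(G)$. On $n$-vertex graphs of degree at most $\Delta$, its edge sensitivity and its Lipschitz constant are both $\mathrm{poly}(1/\epsilon)\cdot\log\Delta$.*

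The stability bounds do not depend on $n$ or on the range of the weights. One may always take $\Delta=n$.

**Theorem 1.2.** *For MCM, the same round bound and expected ratio can be achieved with node sensitivity $O(\epsilon^{-7}\log\Delta)$.*

The only expensive local computation is counting matchings in subgraphs with $\mathrm{poly}(1/\epsilon)$ vertices. This gives a parallel version.

**Corollary 1.3.** *The approximation and stability guarantees of Theorem 1.1 can be achieved on a CREW PRAM with $\mathrm{poly}(1/\epsilon,\log n)$ span and $2^{\mathrm{poly}(1/\epsilon)}(m+n)\,\mathrm{polylog}\,n$ work.*

As in the definitions above, our couplings depend on the two inputs. We make no claim about two runs that share a random seed. We do not know whether the factor $\log\Delta$ is necessary.

### 1.1 Related Works and Other Approaches

**Augmenting paths and blossoms.** Huang and Su [HS23] build on the primal-dual algorithm of Duan and Pettie [DP14]. They keep paths short and blossoms small by setting aside a small fraction of the matched edges. Later work improved the dependence on $\epsilon$, for example for MCM in CONGEST [IKY25] and for MWM in streaming and dynamic settings [Che26]. We do not try to optimize the number of rounds.

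**Gibbs distributions.** The closest earlier work is that of Yoshida and Zhang [YZ26], who obtain low sensitivity by sampling from a Gibbs distribution with one large activity. We also sample from a Gibbs distribution, but the activities depend on vertex prices. Tuning activities from observed samples appears in wireless scheduling [JW10], and entropy regularization over the matching polytope appears in [CST25].

Kahn and Kayll [KK97] showed that activities are bounded when the edge marginals lie in $1-\delta$ times the matching polytope. Lemma 4.2 is a counterpart that assumes no slack in the odd-set constraints. The switching arguments that we use go back to [HL72, JS89].

**Sampling.** Chen et al. [CFJ+25] proved log-Sobolev inequalities for matchings by combining a switching coupling with a random order of revealing edges. Section 5 follows their route, with an added argument for activities that are exponentially large inside blossoms. The distributed simulation is in the style of [FHY21].

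**Weight reductions.** Section 6 adapts the reductions of Gupta and Peng [GP13] and Bernstein et al. [BCD+25], and the random rounding of weights from [KY23].

### 1.2 Technique Overview

Suppose the weights lie in $(0,1]$, and draw $M$ with probability proportional to $e^{\beta w(M)}$. For $\beta\approx(\log\Delta)/\delta$, the sample is nearly optimal. Deleting a vertex changes the sample along a single alternating path. However, the usual bound on the length of this path is exponential in $\beta$.

Our first ingredient is a price for each vertex, which the matching pays if it covers that vertex. We tune the prices so that every vertex is free with probability at least $\delta$. This does not bound the activities. In a triangle of very large activity, each vertex is still free a third of the time. We show that edges of large activity form connected components of size $O(1/\delta)$. These play the role of the small blossoms of [HS23], but they arise without any search or contraction. It follows that the alternating path has expected length $\mathrm{poly}(1/\delta)$.

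The prices depend on the graph, so they must be stable too. They are computed in many iterations, and losing a constant factor in each would give an exponential bound. Our second ingredient is a conservation property. If a price difference at a vertex changes a sample, then the next update cancels that difference and creates an equal one at the other end of an alternating path. Differences therefore move around but almost never multiply.

Finally, the samples must be drawn quickly. We sum out the edges inside blossoms and show that inserting and deleting the remaining edges mixes in time $\mathrm{poly}(1/\delta,\log n)$.

**Organization.** Section 2 introduces Gibbs distributions and switching. Section 3 gives the pricing framework. Section 4 bounds the blossoms and the paths. Section 5 implements the sampler, and Section 6 handles arbitrary weights.

## 2 Preliminaries and Assumptions

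We write $\nu$ for the maximum cardinality of a matching in $G$. A vertex is *free* in a matching that does not cover it. Edges of weight zero are treated as absent. For the running times we assume that a weight fits in one message. We allow messages of $O(\log(n/\epsilon))$ bits, which does not affect the stated bounds. We often use the triangle inequality for earth mover's distance, which amounts to composing couplings.

**Gibbs distributions.** Given *activities* $\lambda_e>0$, the Gibbs distribution on matchings is $\mu(M)\propto\prod_{e\in M}\lambda_e$. Let $F_v$ indicate that $v$ is free, and put
$$q_v=\mathbb E F_v,\qquad r_{uv}=\mathbb E F_uF_v .$$
For an edge $e=uv$, removing $e$ from the matchings that contain it gives
$$\Pr[e\in M]=\lambda_e r_{uv}\le\lambda_e q_u. \tag{1}$$
Suppose we reveal the mates of some vertices, or reveal that they are free. The rest of the matching then follows the Gibbs distribution of the graph without these vertices and their mates.

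**Switching.** For a pair of matchings $(M,M')$, the components of $M\oplus M'$ are alternating paths and cycles. *Switching* a component $C$ replaces the pair by $(M\oplus C,M'\oplus C)$. This preserves $M\oplus M'$ and $\mu(M)\mu(M')$, and it is its own inverse.

A vertex $a$ is *open* if it is free in at least one of the two matchings. Its component $P_a$ is then a path starting at $a$. The path has no edges if $a$ is free in both.

**Lemma 2.1.** *Let $M\sim\mu$ and $M'\sim\mu(\cdot\mid a\text{ free})$ be independent, and let $N=M\oplus P_a$.*

1. *$N\sim\mu(\cdot\mid a\text{ free})$. If $a$ is free in $M$, then $N=M$. Otherwise $a$ and exactly one other vertex change between matched and free.*
2. *If the activities at $a$ are multiplied by $e^{-\xi}$, where $\xi\ge0$, then the new Gibbs distribution is $(1-s)\mu+s\,\mu(\cdot\mid a\text{ free})$ for some $0\le s\le\xi$.*
3. *$\sum_{v\ne a}|\mathrm{Cov}(F_a,F_v)|\le q_a(1-q_a)=\mathrm{Var}(F_a)$.*

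*Proof.* Switching $P_a$ is a weight-preserving bijection from the pairs with $a$ free in the second matching to the pairs with $a$ free in the first. Only the ends of $P_a$ change status. This proves (1).

For (2), the new weight of $M$ is proportional to $\mu(M)\big(e^{-\xi}+(1-e^{-\xi})F_a(M)\big)$. This is a mixture of the stated form with $s\le1-e^{-\xi}$.

For (3), we have $\mathrm{Cov}(F_a,F_v)=q_a\,\mathbb E[F_v(N)-F_v(M)]$. By (1), the absolute values over $v\neq a$ sum to at most $q_a\Pr[N\ne M]=q_a(1-q_a)$. ∎

## 3 The Pricing Framework

Sections 3–5 prove the following theorem. Theorem 1.2 is the case $w\equiv1$ and $1/\delta=\lceil60/\epsilon\rceil$.

**Theorem 3.1.** *Let the weights lie in $(0,1]$, and let $1/\delta\ge16$ be an integer. There is a $\mathrm{poly}(1/\delta,\log n)$-round CONGEST algorithm with $\mathbb E\,w(M)\ge\mathrm{OPT}(G)-60\delta\nu$ and node sensitivity $O(\delta^{-7}\log\Delta)$.*

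We use the parameters
$$\beta=\left\lceil\frac{2\ln(\Delta+1)}{\delta}\right\rceil,\qquad \alpha=\frac{\delta}{\beta^2},\qquad T=\frac1{\alpha\delta},\qquad \zeta=\frac{\delta}{2T}.$$
Let $R=\Theta(\zeta^{-2}\log(nT/\delta))$ be a sufficiently large multiple of $1/\delta$. For *prices* $y\in\mathbb R^V$, let $\mu_y$ be the Gibbs distribution with activities
$$\lambda_{uv}=e^{\beta(w_{uv}-y_u-y_v)},$$
and let $q(y)$ be its vector of free probabilities.

The framework is shown in Figure 1. The floor $\tau_t$ plays the role of the free-vertex dual in [DP14, HS23]. Until Section 5, we assume that all samples are exact.

> **Figure 1: The pricing framework.**
>
> **Initialize** $y^0_v=1$ for all $v$. Let $\tau_t=1-t\alpha\delta$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. **Sampling.** Draw $R$ independent matchings from $\mu_{y^t}$. Let $\hat q^t_v$ be the fraction in which $v$ is free.
> 2. **Price adjustment.** Set $y^{t+1}_v=\max\{\tau_{t+1},\ y^t_v+\alpha(4\delta-\hat q^t_v)\}$.
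>
> **Return** a sample from $\mu_{y^T}$.

### 3.1 Relaxed Complementary Slackness

**Lemma 3.2.** *With probability at least $1-\delta/n$, the following hold.*

1. ***Slack.** $q_v(y^t)\ge\delta$ and $0\le y^t_v\le2$ for all $v$ and all $t\le T$.*
2. ***Near tightness.** If $y^T_v>0$, then $q_v(y^T)\le7\delta$.*

*Proof.* By Hoeffding's inequality, with the stated probability $\|\hat q^t-q(y^t)\|_\infty\le\zeta$ for all $t<T$. Assume this event.

We have $\partial q_v/\partial y_a=\beta\,\mathrm{Cov}(F_v,F_a)$. By Lemma 2.1(3), the Jacobian of $q$ has absolute row sums at most $\beta/2$. Since $\alpha\beta\le1$, the Jacobian of $y\mapsto y-\alpha q(y)$ has absolute row sums at most $1$. Thus this map is nonexpansive in $\ell_\infty$.

At time $0$ all activities are at most $e^{-\beta}$, so (1) gives $q_v(y^0)\ge1-\Delta e^{-\beta}\ge1/2$. Hence $\hat q_v^0\ge5\delta$ and $y^1_v=\tau_1$. Writing $d_t=\|y^{t+1}-y^t\|_\infty$, we get
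$$d_0=\alpha\delta,\qquad d_t\le\max\{\alpha\delta,\ d_{t-1}+2\alpha\zeta\}.$$
Therefore $d_t\le2\alpha\delta$ for all $t<T$.

The update rule gives $\alpha(4\delta-\hat q^t_v)\le d_t$, so $\hat q^t_v\ge2\delta$ and $q_v(y^t)\ge\delta$ for $t<T$. If $y^T_v>0=\tau_T$, then the floor was not used in the last update, so $\hat q^{T-1}_v\le6\delta$. Moreover,
$$|q_v(y^T)-\hat q_v^{T-1}|\le\zeta+\tfrac\beta2\,d_{T-1}\le\delta .$$
This proves both bounds on $q_v(y^T)$.

Finally, if $y_v^t\ge3/2$, then $q_v(y^t)\ge1-\Delta e^{-\beta/2}\ge1/2$, and the price does not increase. So prices stay below $2$. ∎

**Lemma 3.3.** *If $y=y^T$ satisfies Lemma 3.2, then $\mathbb E_{\mu_y}w(M)\ge\mathrm{OPT}(G)-57\delta\nu$.*

*Proof.* Put $\tilde w_{uv}=w_{uv}-y_u-y_v$ and $Z=\sum_Me^{\beta\tilde w(M)}$. Let $M^*$ be optimal, and let $H$ be the entropy of $\mu_y$. Then
$$\beta\,\mathbb E\,\tilde w(M)+H=\ln Z\ge\beta\tilde w(M^*).$$
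A matching is determined by the mates of the vertices in a vertex cover of size $2\nu$. Hence $H\le2\nu\ln(\Delta+1)\le\beta\delta\nu$. Also $\tilde w(M^*)\ge w(M^*)-\sum_vy_v$. It follows that
$$\mathbb E\,w(M)=\mathbb E\,\tilde w(M)+\sum_vy_v(1-q_v)\ge w(M^*)-\delta\nu-\sum_vy_vq_v .$$
A vertex of positive price is matched with probability at least $1/2$, so there are at most $4\nu$ such vertices. Each contributes at most $14\delta$ to the last sum. ∎

### 3.2 Stability of the Prices

**Lemma 3.4.** *Let $G'$ be obtained from $G$ by deleting all edges at one vertex. The final prices $y$ on $G$ and $y'$ on $G'$ can be coupled so that $\mathbb E\|y-y'\|_1\le6/\delta$.*

*Proof.* All prices are multiples of $g=\alpha/R$. First consider one iteration on $G$, started from two price vectors that agree except that the second is larger by $g$ at a vertex $a$.

Couple the $R$ pairs of samples independently using Lemma 2.1(1) and (2). Each pair differs with probability at most $\beta g$. Let $J$ be the number of differing pairs, so that $\mathbb E[J(J-1)]\le(R\beta g)^2=(\alpha\beta)^2$.

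In a differing pair, $a$ is free only in the second run, and one other vertex changes status. Before the floor is applied, the price difference at $a$ is therefore $(1-J)g$. The absolute differences elsewhere sum to at most $Jg$. The floor cannot increase any difference. So the expected new distance is at most
$$g\,\mathbb E\big[|1-J|+J\big]\le g\,\mathbb E\big[1+J(J-1)\big]\le g\big(1+(\alpha\beta)^2\big).$$
Any two price vectors are joined by an $\ell_1$-shortest sequence of such unit changes. Composing the couplings shows that one iteration on $G$ multiplies the expected distance by at most $1+(\alpha\beta)^2$.

Next compare one iteration on $G$ with one on $G'$, started from the same prices. The Gibbs distribution of $G'$ is that of $G$ conditioned on one vertex being free. By Lemma 2.1(1), each pair of samples can be coupled to differ in the status of at most two vertices. The new prices are then at distance at most $2\alpha$.

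Combining the two steps in each iteration, the final expected distance is at most
$$2\alpha T\big(1+(\alpha\beta)^2\big)^T\le 2e/\delta,$$
since $T(\alpha\beta)^2=1$. ∎

## 4 Small Blossoms and Short Paths

We now show that nearby prices give nearby matchings, provided that every vertex has slack.

**Definition 4.1.** Activities are *$(K,\Lambda)$-tame* if $V$ can be partitioned into *blocks* of at most $K$ vertices with the following property. At every vertex, the activities of the *cross edges*, those that join different blocks, sum to at most $\Lambda$.

Tameness is preserved when activities decrease and when edges or vertices are deleted.

**Lemma 4.2.** *Suppose $q_v\ge\delta$ for all $v$, and let $K=2/\delta+1$.*

1. *The activities are $(K,16\delta^{-4})$-tame.*
2. *They are $(K,48\delta^{-5})$-tame with the blocks chosen as the connected components of $(V,\{e:\lambda_e>16\delta^{-4}\})$.*

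*Proof.* Take distinct vertices $u,v,a$. The pairs $(M,M')$ with $u,v$ free in $M$ and $a$ free in $M'$ have total probability $r_{uv}q_a$. Switch $P_a$. There are three cases.

- If $P_a$ ends at $v$, then $u,a$ are free in the new first matching and $v$ is free in the second.
- If $P_a$ ends at $u$, the same holds with $u$ and $v$ exchanged.
- Otherwise $u,v,a$ are all free in the new first matching.

Switching is injective and preserves probability, so
$$r_{uv}q_a\le r_{ua}q_v+r_{va}q_u+\Pr[u,v,a\text{ free}]\le r_{ua}q_v+2r_{va}.$$
With $\rho_{uv}=r_{uv}/(q_uq_v)$, this gives
$$\rho_{uv}\le\rho_{ua}+2r_{va}/\delta^3. \tag{2}$$

Call an edge $va$ *tight* if $r_{va}\le\delta^4/16$. By induction using (2), if $v\neq u$ is reached from $u$ by a path of $j$ tight edges, then $\rho_{uv}\le j\delta/8$.

Suppose a component of tight edges has more than $K$ vertices, and let $u$ be one of them. Then $K$ other vertices $v$ are within $K$ tight edges of $u$. Each has $\rho_{uv}\le1/2$, and thus $|\mathrm{Cov}(F_u,F_v)|\ge q_u\delta/2$. These terms sum to more than $q_u$, contradicting Lemma 2.1(3). So the tight components have at most $K$ vertices.

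By (1), a non-tight edge has $\lambda_e\le16\delta^{-4}\Pr[e\in M]$. The non-tight edges at a vertex therefore have total activity at most $16\delta^{-4}$. This proves the first claim.

It also shows that every edge of activity above $16\delta^{-4}$ is tight, so the blocks in the second claim have at most $K$ vertices. A vertex has at most $2/\delta$ tight cross edges, each of activity at most $16\delta^{-4}$. The second claim follows. ∎

**Lemma 4.3.** *If the activities are $(K,\Lambda)$-tame, then the path in Lemma 2.1 satisfies $\mathbb E|P_a|\le K(\Lambda+1)$.*

*Proof.* Reveal $P_a$ from $a$, asking alternately for the mate of the current vertex in $M$ and in $M'$. At each query, the unrevealed part of the queried matching is Gibbs on an induced subgraph. By (1), the answer is a cross edge with probability at most $\Lambda$ times the probability that the answer is "free".

The answer "free" ends the path. Hence the path has at least $j$ cross edges with probability at most $(\Lambda/(1+\Lambda))^j$, and it has at most $\Lambda$ cross edges in expectation. The cross edges split it into segments of at most $K$ vertices each. ∎

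**Lemma 4.4.** *With exact samples, the algorithm in Figure 1 has node sensitivity $O(\delta^{-7}\log\Delta)$.*

*Proof.* Up to a factor of two, it suffices to compare $G$ with the graph $G'$ in which one vertex has lost its edges. Couple the final prices $y,y'$ by Lemma 3.4. The event that either violates Lemma 3.2 contributes at most $n\cdot2\delta/n\le1$.

Outside this event, the activities of $(G,y)$ and of $(G',y')$ are tame. Let $L=O(\delta^{-5})$ be the bound given by Lemmas 4.2(1) and 4.3.

By Lemma 2.1(1), passing from $(G,y)$ to $(G',y)$ costs at most $L$. In $G'$, raise each of $y$ and $y'$ to their coordinatewise maximum, one coordinate at a time. Raising prices lowers activities, so every intermediate instance is tame. By Lemma 2.1(2), raising one price by $\xi$ costs at most $\beta\xi L$. The total cost is therefore at most $L+\beta L\|y-y'\|_1$, whose expectation is $O(\beta L/\delta)$. ∎

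## 5 Sampling in the CONGEST Model

This section proves the following theorem.

**Theorem 5.1.** *Suppose the activities lie in $[e^{-B},e^B]$, each has a description that fits in a message, and they are $(K,\Lambda)$-tame with given connected blocks. Then $\mu$ can be sampled within total variation distance $\eta$ in $\mathrm{poly}(K,\Lambda,B,\log(n/\eta))$ CONGEST rounds.*

We may assume $\Lambda\ge2$. In this section, all sums over edges range over cross edges.

Let $\pi$ be the law of the set $S$ of cross edges of $M\sim\mu$. Given $S$, the blocks are independent, and each is Gibbs on its vertices not covered by $S$. So the main task is to sample from $\pi$.

We use a continuous-time chain. Each $e\in S$ is deleted at rate $1$. Each cross edge $e=uv\notin S$ is inserted at rate
$$\lambda_e\Pr[u\text{ free}\mid S]\Pr[v\text{ free}\mid S]=\pi(S+e)/\pi(S).$$
The chain is reversible with respect to $\pi$. Regard a function $f$ of $S$ as a function of $M$. The Dirichlet form is
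$$\mathcal E(f)=\mathbb E\sum_{e\in M}\big(f(M)-f(M-e)\big)^2=\sum_{e=uv}\lambda_e\,\mathbb E\Big[F_uF_v\big(f(M+e)-f(M)\big)^2\Big].$$

### 5.1 From Switching to Single-Edge Moves

Let $M,M'\sim\mu$ be independent. For $e\in M\oplus M'$, let $C_e$ be its component. Define
$$\mathcal D(f)=\mathbb E\sum_{e\in M\oplus M'}\big(f(M\oplus C_e)-f(M)\big)^2 .$$

**Lemma 5.2.** *$\mathcal D(f)=O(\Lambda^5)\,\mathcal E(f)$.*

*Proof.* For a pair of matchings $(X,X')$, define
$$\begin{aligned}
\psi_e&=(f(X+e)-f(X))^2 &&\text{if both ends of $e$ are free in $X$},\\
\phi_a&=(f(X\oplus P_a)-f(X))^2&&\text{if $a$ is open},\\
\sigma_a&=(f(X)-f(X-e'))^2&&\text{if $a$ is open and $e'$ is the first cross edge on $P_a$}.
\end{aligned}$$
Each is zero in all other cases. Expectations are over independent samples from $\mu$.

We have $\sum_e\lambda_e\mathbb E\psi_e=\mathcal E$. An edge is first on $P_a$ for at most two vertices $a$, so $\Sigma:=\mathbb E\sum_a\sigma_a\le2\mathcal E$. Put $\Phi=\mathbb E\sum_a\phi_a$.

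**Cutting a component.** Let $e=uv\in M\oplus M'$ be a cross edge. In the pair $(M-e,M'-e)$, both $u$ and $v$ are open. Let $\mathrm{Cut}(e)$ consist of this pair and the pairs obtained from it by switching $P_u$, $P_v$, or both.

Every $(X,X')\in\mathrm{Cut}(e)$ satisfies $\mu(M)\mu(M')=\lambda_e\mu(X)\mu(X')$. We can recover $(M,M')$ from $(X,X',e)$ once we know which matching contained $e$: switch so that $u$ and $v$ are free in that matching, then add $e$. Hence, for nonnegative functions $h_e$,
$$\mathbb E\sum_{e\in M\oplus M'}\ \sum_{(X,X')\in\mathrm{Cut}(e)}h_e(X,X')\le2\sum_e\lambda_e\,\mathbb E h_e. \tag{3}$$

One can pass from $M$ to $M\oplus C_e$ in at most three moves. Remove $e$ if $e\in M$, switch $P_u$ and $P_v$ in either order, and add $e$ if $e\in M'$. If $C_e$ is a cycle, the two paths coincide and are switched once. The squared changes in $f$ are values of $\psi_e,\phi_u,\phi_v$ at pairs in $\mathrm{Cut}(e)$. By Cauchy–Schwarz and (3),
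$$\mathcal D\le6\mathcal E+6\Lambda\Phi. \tag{4}$$

Choose an even $k=O(\Lambda\log\Lambda)$ such that $\theta:=(\Lambda/(1+\Lambda))^{k/2}\le1/(12\Lambda)$. Call a path *short* if it has at most $k$ cross edges, and *long* otherwise. Split $\Phi=\Phi_{\rm short}+\Phi_{\rm long}$ accordingly.

**Short paths.** Let $P_a$ have cross edges $e_1,\dots,e_r$ in order, where $r\le k$. Let $a'$ be its other end. Put $X_0=M$ and $X_{r+1}=M\oplus P_a$. For $1\le j\le r$, take the pair in $\mathrm{Cut}(e_j)$ in which only the side containing $a$ is switched, and let $X_j$ be its first matching.

For $0\le j\le r$, the matchings $X_j-e_{j+1}$ and $X_{j+1}-e_j$ have the same cross edges. Here removing $e_0$ or $e_{r+1}$ means doing nothing. Thus $f(X_0)-f(X_{r+1})$ telescopes into at most $2k$ terms. Their squares are:

- $\sigma_a$ at the original pair;
- $\sigma_{a'}$ at the switched pair;
- $\sigma_u$ and $\sigma_v$ at a pair in $\mathrm{Cut}(e_j)$, for each $e_j=uv$.

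Sum over $a$ and take expectations. The first two types contribute at most $\Sigma$ each, since switching preserves probability. Each path is counted from two ends, so by (3) the third type contributes at most $4\Lambda\Sigma$. Therefore
$$\Phi_{\rm short}\le2k(2+4\Lambda)\Sigma\le24k\Lambda\,\mathcal E. \tag{5}$$

**Long paths.** Cut a long path $P_a$ at its $(k+1)$-st cross edge $e=uv$, with $u$ on the side of $a$. Then $P_u$ has exactly $k$ cross edges. Either before or after $P_u$ is switched, at least $k/2$ of them lie in the second matching. Order the three moves so that $P_v$ is switched at such a moment.

Let $A_{uv}$ be the event that $u$ is open, $u$ is not on $P_v$, and at least $k/2$ cross edges of $P_u$ lie in $X'$. The three squared changes are values of
$$\psi_e,\qquad \phi_u\mathbf 1[P_u\text{ short}],\qquad \phi_v\mathbf 1[A_{uv}]$$
at pairs in $\mathrm{Cut}(e)$.

Condition on $X$ and on $P_v$, which together determine $\phi_v$. Outside the vertices of $P_v$, the matching $X'$ is still Gibbs. Reveal $P_u$ as in Lemma 4.3, now with random answers only from $X'$. If $u$ is matched in $X$, first condition on it being free in $X'$. The same argument shows that $A_{uv}$ has conditional probability at most $\theta$.

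For a fixed pair $(M,M')$, the ordered edge $(u,v)$ determines $a$. Applying (3) with both orientations of each edge gives
$$\Phi_{\rm long}\le6\big(2\mathcal E+\Lambda\Phi_{\rm short}+\Lambda\theta\Phi\big)\le12\mathcal E+6\Lambda\Phi_{\rm short}+\Phi/2.$$
Together with (5), this gives $\Phi=O(k\Lambda^2)\mathcal E$. The lemma follows from (4). ∎

### 5.2 The Mixing Time

Write $\mathrm{Ent}(h)=\mathbb E[h\ln h]-\mathbb Eh\,\ln\mathbb Eh$. We use two facts from [DS96].

- On a two-point space with probabilities $p$ and $1-p$, both at least $\vartheta>0$, every function $h$ satisfies $\mathrm{Ent}(h^2)\le O(\log(1/\vartheta))\,p(1-p)(h_1-h_0)^2$.
- If a finite reversible continuous-time chain satisfies $\mathrm{Ent}(f^2)\le C\mathcal E(f)$ for all $f$, then its relative entropy to stationarity at time $t$ is at most $e^{-t/C}$ times the initial value.

**Lemma 5.3.** *For all $f$, we have $\mathrm{Ent}_\pi(f^2)\le C\,\mathcal E(f)$, where $C=O(\Lambda^5(B+\log n)\log n)$.*

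*Proof.* Fix a cross edge $e$. Let $I_e$ indicate that $e\in M$, and let $p=\mathbb EI_e$. By (1), in every subgraph each vertex is free with probability at least $(1+ne^B)^{-1}$. Hence both $p$ and $1-p$ are at least $e^{-B}(1+ne^B)^{-2}$.

Let $h_i=\mathbb E[f^2\mid I_e=i]^{1/2}$. Condition on $e\in M\setminus M'$, which has probability $p(1-p)$. By switching, $(M,M\oplus C_e)$ is then a coupling of $\mu(\cdot\mid I_e=1)$ and $\mu(\cdot\mid I_e=0)$. The triangle inequality in $L^2$ gives
$$p(1-p)(h_1-h_0)^2\le\mathbb E\Big[\mathbf 1[e\in M\setminus M']\big(f(M\oplus C_e)-f(M)\big)^2\Big].$$
Sum over $e$, and use the two-point inequality and Lemma 5.2. We obtain
$$\sum_e\mathrm{Ent}\big(\mathbb E[f^2\mid I_e]\big)\le C_0\,\mathcal E(f),\qquad C_0=O(\Lambda^5(B+\log n)). \tag{6}$$

Now reveal the variables $I_e$ in a uniformly random order. Every conditional distribution is Gibbs on a subgraph, so it also satisfies (6). Its Dirichlet form contains only the terms of the unrevealed edges, and therefore has expectation at most $\mathcal E(f)$.

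When $j$ edges remain, the next one is uniform among them. That step contributes at most $C_0\mathcal E(f)/j$ to the chain rule for $\mathrm{Ent}(f^2)$. Summing over $j\le m$ proves the lemma. ∎

### 5.3 Implementation and Runtime Analysis

*Proof of Theorem 5.1.* Start from $S=\emptyset$. Since $\pi(S)\le\pi(\emptyset)\prod_{e\in S}\lambda_e$, the initial relative entropy is $\ln(1/\pi(\emptyset))\le n\Lambda$. By Lemma 5.3 and Pinsker's inequality, the chain is within $\eta/3$ of $\pi$ at time $t=O(C\log(n\Lambda/\eta))$.

Each block elects a leader, which collects the block's internal edges in $O(K^2)$ rounds. Each cross edge $e$ generates insertion proposals on $[0,t]$ by a Poisson process of rate $\lambda_e$. Each proposal has an independent exponential lifetime of mean $1$.

A leader handles its block's proposals in time order. For a proposal at its vertex $u$, it flips a coin of bias $\Pr[u\text{ free}\mid S]$. This bias depends only on which vertices of the block are covered by cross edges at that time. The proposal is accepted if the coins of both leaders succeed, and the edge stays for its lifetime. This simulates the chain.

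A proposal is resolved within $O(K)$ rounds after all earlier proposals of its two blocks are resolved. Consider sequences of $\ell$ proposals at increasing times, in which consecutive proposals share a block. Their expected number is at most
$$n(2K\Lambda t)^\ell/\ell!.$$
So, except with probability $\eta/3$, all such sequences have length $O(K\Lambda t+\log(n/\eta))$. This bounds the number of rounds. Truncating times to $O(\log(n\Lambda t/\eta))$ bits preserves their order except with probability $\eta/3$.

Finally, each leader samples the internal edges of its block given $S$. ∎

*Proof of Theorem 3.1.* Run Figure 1, drawing each of the $RT+1$ samples by Theorem 5.1. Use the blocks of Lemma 4.2(2), with $B=4\beta$ and $\eta=\delta/(n(RT+1))$. Whenever Lemma 3.2(1) holds, the hypotheses of Theorem 5.1 hold, and the blocks are found by flooding in $O(K)$ rounds.

Every call is stopped at its round budget. An edge is kept only if both endpoints name it as their unique edge, so the output is always a matching. The total number of rounds is $\mathrm{poly}(1/\delta,\log n)$.

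By Lemmas 3.2 and 3.3, the version with exact samples loses at most $58\delta\nu$ in expectation. The actual output is within total variation distance $2\delta/n$ of that version. This costs at most $2\delta\nu$ more in weight, and adds $O(1)$ to the bound of Lemma 4.4. ∎

## 6 Arbitrary Weights

Let $b=\lceil30/\epsilon\rceil$ and $k=b^2$. For each integer $i$, the *window* $G_i$ is the subgraph of edges with weight in $(b^{3i-1},b^{3i+4}]$. Its *core* is the range $(b^{3i},b^{3i+3}]$. Every edge lies in one core and in at most two windows.

> **Figure 2: The weight reduction.**
>
> 1. **Solve.** Scale each nonempty window by $b^{-(3i+4)}$ and apply Theorem 3.1 with $\delta=1/(60b^6)$, independently. Call the result $M_i$.
> 2. **Merge.** Discard an edge from $M_i$ if it touches an edge of some original $M_j$ with $j>i$ and $j\equiv i\pmod2$. Let $H$ be the union of what remains.
> 3. **Prune.** Simultaneously discard each edge $f$ that has minimum weight on some path of $H$ with at most $k+1$ edges that contains an edge heavier than $b^3w_f$.
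> 4. **Cut.** Delete each remaining edge independently with probability $1/b$. Discard components with more than $k$ edges. In every other component, output a maximum weighted matching, breaking ties by identifiers.

The graph $H$ is a union of two matchings, so it consists of paths and cycles. The windows run in parallel, and Steps 2–4 take $\mathrm{poly}(b)$ rounds.

### 6.1 The Approximation Ratio

The following is a version of the matching composition lemma of [BCD+25].

**Lemma 6.1.** *For any matchings $M_i$ of the windows, $\bigcup_iM_i$ contains a matching of weight at least*
$$(1-5/b)\mathrm{OPT}(G)-\sum_i\big(\mathrm{OPT}(G_i)-w(M_i)\big).$$

*Proof.* Start with $N=M^*$, an optimal matching, and process $i$ in increasing order. A *target* is an edge of $(N\cap M^*)\setminus M_i$ with weight in the $i$-th core. Consider the components of $(N\cap E(G_i))\oplus M_i$ that contain a target.

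An end of a path component may meet an edge of $N$ outside the window. That edge is either *light*, with weight at most $b^{3i-1}$, or *heavy*, with weight above $b^{3i+4}$. Heavy edges belong to $M^*$, because earlier steps inserted only smaller weights.

For each end that meets a heavy edge, delete from $N$ the target closest to that end. Shorten the path to the part beyond this target, which may be empty. Now switch all these cycles and remaining paths from $N$ to $M_i$, and delete the light edges at their ends. The result is a matching with no targets.

Performing the opposite switches on $M_i$ also gives a matching of $G_i$, since a shortened path begins with an edge of $M_i$ at each new end. Hence the switches lose at most $\mathrm{OPT}(G_i)-w(M_i)$.

A component deletes at most two light edges. Their total weight is at most $2/b$ times the weight of one of its targets. Charge each deleted target to the heavy edge that caused its deletion. Over all $i$, an edge $e\in M^*$ is charged at most
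$$\sum_{i:\,b^{3i+4}<w_e}2b^{3i+3}\le3w_e/b .$$
So the deletions lose at most $5\,\mathrm{OPT}(G)/b$. At the end, $N\subseteq\bigcup_iM_i$. ∎

**Lemma 6.2.** *The output of Figure 2 has expected weight at least $(1-23/b)\mathrm{OPT}(G)$.*

*Proof.* Write $\mathrm{OPT}=\mathrm{OPT}(G)$. In Step 2, an edge $e\in M_j$ touches at most two edges from each of $M_{j-2},M_{j-4},\dots$. Their total weight is at most $3w_e/b$. So Step 2 loses at most a $3/b$ fraction of $\sum_iw(M_i)$ and leaves two matchings. Applying this observation to optimal matchings of the windows gives
$$\sum_i\mathrm{OPT}(G_i)\le3\,\mathrm{OPT}.$$

By Theorem 3.1, $\mathbb E\,w(M_i)\ge(1-1/b)\mathrm{OPT}(G_i)$. Thus the matching of Lemma 6.1 loses at most $8\,\mathrm{OPT}/b$ in expectation. Step 2 discards weight at most $9\,\mathrm{OPT}/b$.

In Step 3, an edge $e$ is responsible for at most $2k$ discarded edges, each lighter than $w_e/b^3$. The loss is at most $2w(H)/b\le4\,\mathrm{OPT}/b$.

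In Step 4, a given edge is lost with probability at most $1/b+2(1-1/b)^{k/2}\le2/b$. Adding the losses proves the lemma. ∎

### 6.2 Sensitivity and the Lipschitz Constant

**Lemma 6.3.** *If one edge $e$ is inserted or deleted, the outputs of Figure 2 can be coupled so that they differ in $\mathrm{poly}(b)\log\Delta$ edges in expectation, each of weight at most $b^8w_e$.*

*Proof.* At most two windows change. Couple the others identically. By Theorem 3.1, the matchings $M_i$ change in $\mathrm{poly}(b)\log\Delta$ edges in expectation. Each of these has weight at most $b^5w_e$.

Use the same coins in Step 4. At each step, process the changes one edge at a time, with deletions before insertions.

- Changing an edge $f$ of some $M_i$ changes at most three edges of $H$: the edge $f$ itself, and one lighter edge at each endpoint.
- Changing an edge $f$ of $H$ changes at most $2k+1$ edges of the pruned graph. None is heavier than $f$, since a pruned edge has minimum weight on the path that prunes it.
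- Changing an edge $f$ of the pruned graph affects the output only in components of at most $k$ edges that contain or touch $f$. These have at most $3k$ edges in total. Each lies on a path of at most $k+1$ edges with $f$, so by Step 3 it has weight at most $b^3w_f$.

Thus Steps 2–4 multiply the number of changes by $O(k^2)$ and their maximum weight by at most $b^3$. ∎

*Proof of Theorem 1.1.* Each edge of positive weight draws an independent uniform $U_e\in[0,1)$ and rounds its weight to
$$\hat w_e=(1+1/b)^{\lfloor\log_{1+1/b}w_e+U_e\rfloor}.$$
Run Figure 2 on $\hat w$. Only the integer exponents need to be communicated. Rounding loses a factor of at most $(1+1/b)^2$, so the expected ratio is at least $1-25/b\ge1-\epsilon$. The round bound follows from Theorem 3.1.

To compare two inputs, use the same values $U_e$. A reweighting is a deletion followed by an insertion, so Lemma 6.3 bounds the edge sensitivity.

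For the Lipschitz constant, the triangle inequality lets us assume that $w$ and $w'$ differ only at $e$, with $w_e>w'_e\ge0$. The rounded weights differ with probability at most
$$\min\left\{1,\frac{\ln(w_e/w'_e)}{\ln(1+1/b)}\right\}\le4b\,\frac{w_e-w'_e}{w_e}.$$
If they agree, couple the outputs identically. If they differ, Lemma 6.3 bounds the expected weight of the changed edges by $\mathrm{poly}(b)\log\Delta\cdot w_e$. If $e$ lies in both outputs, it contributes a further $w_e-w'_e$. Therefore
$$\mathbb E\|w\mathbf 1_M-w'\mathbf 1_{M'}\|_1\le\mathrm{poly}(b)\log\Delta\cdot(w_e-w'_e).\qquad∎$$

*Proof of Corollary 1.3.* Simulate the rounds, with each window using only the vertices incident to its edges. The windows have total size $O(m)$.

A block leader needs the partition function $Z(U)$ of the subgraph induced by each subset $U$ of its block. For $v\in U$,
$$Z(U)=Z(U-v)+\sum_{u\in U:\,uv\in E}\lambda_{uv}Z(U-u-v).$$
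This table takes $K=\mathrm{poly}(1/\epsilon)$ parallel stages and $2^{O(K)}$ operations. All terms are positive, so $\mathrm{poly}(1/\epsilon,\log n)$ bits of precision keep the numerical error within the allowed sampling error. The remaining local operations are sums, sorting, random draws, and dynamic programming on short paths and cycles. ∎
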